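# Training Shifted ReLU Networks Two Examples at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauss–Newton training of a wide network converges at a rate that does not depend on the conditioning of the data, but every iteration solves a linear system that couples all $n$ examples. Deng, Hu, Song, Weinstein and Zhuo made the iteration sublinear in the width by shifting the ReLU, and they kept this system. We determine how far it can be shrunk.

For their network, two examples per step are enough. We construct a label-independent distribution on single examples and pairs for which stochastic gradient steps halve the error every $O(\sqrt{\log n})$ epochs, on every set of distinct points in every dimension. The rate involves neither the smallest kernel eigenvalue nor the separation of the data. It is optimal among methods with bounded batches whose steps do not overshoot. For such methods, no data-independent rate exists with batches of size one. Without the shift, none exists even with batches of size $n/4$.

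## 1 Introduction

The time to train a wide two-layer network is the number of passes over the data times the cost of a pass. Let $m$ be the width and let the data be $n$ points in $\mathbb R^d$. Write $K$ for the neural tangent kernel matrix and $\lambda$ for its smallest eigenvalue. For gradient descent, the known bounds on the number of passes grow with $1/\lambda$ [DZPS19, YJZ+24]. They degrade whenever two inputs are close.

Gauss–Newton methods need only $O(\log(1/\epsilon))$ passes, at the price of an $n\times n$ solve in each [ZMG19, CGH+19, BPSW21]. A second line of work shifts the ReLU by $b=\Theta(\sqrt{\log m})$, so that few neurons fire [SYZ21, ALS+23]. Deng, Hu, Song, Weinstein and Zhuo [DHS+22] combine the two. With $b=\sqrt{0.48\log m}$, they halve the error in time $\widetilde O(m^{0.76}n^2d+n^3)$. Each of their iterations sketches the Jacobian, factors the sketch, and runs a regression on the whole data set.

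Known ways of using smaller batches bring the spectrum back. Mini-batch Gauss–Newton, analyzed for smooth activations, contracts the error by $1-\Omega(\lambda^2/n^2)$ per epoch [CGH+19]. Randomized Kaczmarz guarantees $O(\operatorname{tr}(K)/(n\lambda))$ epochs per halving [SV09]. Recent solvers remove the $k$ largest eigenvalues from such bounds by solving systems of size about $k$ [DY24, DS25]. This does not help when half of the eigenvalues are large and half are tiny. Hashing preconditioners [KNR+20] have size proportional to the inverse of a ridge parameter.

We ask how small the batch can be if the rate is to stay independent of the data. Let $\mathsf{Ep}(n,b,B)$ be the worst-case number of epochs that the best method with batch size $B$ needs to halve the error (Definition 2.2).

**Theorem 1.1 (Main result, informal).** *Let $n$ be a large power of two.*

1. *If $b\ge\sqrt{0.48\log n}$, as in [DHS+22], then for every fixed $B\ge2$,*
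$$\mathsf{Ep}(n,b,B)=\Theta(\sqrt{\log n}).$$
2. *For every shift, $\mathsf{Ep}(n,b,1)=\infty$.*
3. *If $0<b\le1$ and $2\le B\le n/4$, then $\mathsf{Ep}(n,b,B)$ lies between $\Omega(1/b)$ and $O(\log^{3/2}(n)/b)$. At $b=0$ it is infinite.*

*The upper bounds hold for all $n\ge2$. On the network of [DHS+22], with $\delta$-separated data and sufficiently large width $m=\operatorname{poly}(n/\delta)$, Algorithm 2 reduces the error by a factor $\epsilon$ in time*
$$O(mnd)+O\big(m^{0.76}nd\,\log(n/(\delta\epsilon))\big)$$
*with probability $1-1/n$. It uses at most two examples per step and solves no linear system.*

**Remark 1.2.** The time per halving improves on [DHS+22] by a factor $n$. At these widths one could also afford to invert $K$ once, so the main content is that a first-order method needs no such inversion. The separation $\delta$ still affects the required width and the logarithm. The lower bounds concern infinite-width dynamics and do not cover momentum. The example in part 3 uses nearly antipodal inputs. It shows that the shift, which was introduced for sparsity, also removes an obstruction to convergence.

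**Key Insight: Neurons as a Partition of Unity.** A shifted ReLU neuron is a bump function on the sphere, and a suitable average of these bumps is the constant one. Give each bump the residual of the first example on which it fires. As the bumps shrink, their weighted averages converge to the residual. Consecutive averages differ only through differences between two examples. We show that each example accounts for $O(1)$ such differences, summed over all scales.

Several ingredients are borrowed:

- Steps on pairs appear in sequential minimal optimization [Pla98]. Differencing was used to precondition covariance matrices on lines and grids in [SCA12].
- Reducing a convergence rate to an expected projection is standard [GO12, GR15]. The Laplacian solver of [KOSZ13] has a similar outline.
- Partitions of unity with representative points are a tool of Lipschitz extension [LN05]. Ours come from the Brown–Resnick process [BR77], and we count them by the first-index device of [KL83].
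- Comparing kernels through Taylor coefficients follows [CX21], although here it does not apply directly.

**Roadmap.** Section 2 fixes the model and Section 3 describes the algorithm. Section 4 proves the rate, Section 5 treats finite width and running time, and Section 6 proves the lower bounds. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, $t_+=\max\{t,0\}$, $\mathbf i=\sqrt{-1}$, and $e_i$ is a coordinate vector.

The inputs $x_1,\dots,x_n$ are distinct unit vectors, with $n\ge2$. Put
$$\delta_{il}=\|x_i-x_l\|,\qquad \delta=\min\{1,\min_{i\ne l}\delta_{il}\}.$$
If a function $F$ has nonnegative summable Taylor coefficients, then $(F(\langle x_i,x_l\rangle))_{il}\succeq0$ by the Schur product theorem. One example is $G_\tau=(e^{-\tau\delta_{il}^2/2})_{il}$, which comes from $F(s)=e^{-\tau(1-s)}$.

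### 2.2 Model formalization

As in [DHS+22], the network is
$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{\langle w_r,x\rangle,b\}.$$
The signs $a_r$ are uniform and stay fixed. The initial weights are $w_r(0)\sim\mathcal N(0,I_d)$, and all of these variables are independent.

The residual is $u=(f(W,x_i)-y_i)_{i\le n}$. Its Jacobian $J(W)$ has blocks $m^{-1/2}a_rx_i^\top\mathbf 1[\langle w_r,x_i\rangle\ge b]$. The kernel matrix is $K=\mathbb E[J(W_0)J(W_0)^\top]$.

### 2.3 Problem definition

At infinite width, the update $W\leftarrow W-J^\top g$ sends $u$ to $u-Kg$. We measure the error by $\sqrt{\Phi(u)}$, where
$$\Phi(u)=u^\top K^{-1}u.$$
The error is thus the distance from the weights to the nearest interpolating weights of the linearized network.

**Definition 2.1 (Batch step).** A *batch-$B$ step* is a move $u\mapsto u-Kg$ in which $g$ has at most $B$ nonzero entries and $g^\top Kg\le\langle g,u\rangle$.

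The inequality says that the step does not pass the minimum of $\Phi$ on its line. It holds for damped and undamped Gauss–Newton steps on a batch. It also holds for a gradient step on any positive semidefinite quadratic form in the batch residuals, if the step size is at most the inverse smoothness.

**Definition 2.2 (Epoch complexity).** Given data with $K\succ0$ and a residual $u_0$, let $T$ be the least number of batch-$B$ steps that reach $\Phi(u_T)\le\Phi(u_0)/4$. Then $\mathsf{Ep}(n,b,B)$ is the supremum of $TB/n$ over all dimensions, data and $u_0$.

### 2.4 The shifted kernel

Let $Z,Z'$ be standard Gaussians with correlation $s$. Put
$$\psi(s)=\Pr[Z\ge b,\ Z'\ge b],\qquad \kappa(s)=s\psi(s),\qquad \mu=e^{-b^2/2},\qquad p=\Pr[Z\ge b].$$
Then $K_{il}=\kappa(\langle x_i,x_l\rangle)$ and $p=\Theta(\mu/(1+b))$. Let $h_k$ be the Hermite polynomials orthonormal for $\mathcal N(0,1)$. The classical formulas of Plackett and Mehler give
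$$\psi(\cos\theta)=p-\frac{\mu}{2\pi}\int_0^\theta e^{-\frac{b^2}{2}\tan^2(t/2)}\,dt,\tag{1}$$
$$\kappa(s)=p^2s+\sum_{k\ge2}c_ks^k,\qquad c_k=\frac{\mu^2\,h_{k-2}(b)^2}{2\pi(k-1)}.\tag{2}$$
By (1),
$$K_{ii}\le\frac{C\mu}{1+b},\qquad (e_i-e_l)^\top K(e_i-e_l)\le C\mu\,\delta_{il}.\tag{3}$$

## 3 Technical Overview

**Scales.** Let $q=C_1\log n$ for a large absolute constant $C_1$. Let $k_1$ be the least element of $\mathbb Z+\frac12$ that is at least $(2b+8q/b)^2$. Set
$$k_0=4qk_1,\qquad \beta_j=2^j\sqrt{2k_0}.$$
Thus $\beta_0=O\big(\sqrt{\log n}\,(b+\log(n)/b)\big)$. Let $L\ge0$ be the least integer with $\beta_L\delta\ge4\sqrt{\log n}$, so that $L=O(\log(n/\delta))$.

**Sampling a pair.** For an example $i$ and a scale $\beta$, draw $E\sim\mathrm{Exp}(1)$ and $\zeta\sim\mathcal N(0,I_d)$ independently. Define the random set
$$F_i(\beta)=\{l<i:\ E+\beta\langle\zeta,x_l-x_i\rangle-\beta^2\delta_{il}^2/2\ge0\}.$$
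These are the earlier examples covered by a random bump that covers $x_i$. We pair $i$ with an earlier example when $i$ is the first example common to two bumps but is not the first in one of them.

> **Algorithm 1 (Sampler).** Repeat until a vector is returned:
> 1. Draw $i\in\{1,\dots,n\}$ and $j\in\{-2,-1,0,\dots,L\}$ uniformly.
> 2. If $j=-2$, return $e_i$. If $j=-1$, return $e_i-e_l$ for a uniform $l\neq i$.
> 3. Otherwise draw independent sets $F=F_i(\beta_j)$ and $F'=F_i(\beta_{j+1})$. Let $F''$ be one of the two, chosen by a fair coin. If $F\cap F'=\emptyset$ and $F''\neq\emptyset$, return $e_i-e_{\min F''}$.

**The training algorithm.** Each step is a gradient step on $\frac12\langle v,u\rangle^2$.

> **Algorithm 2 (Training).** For $t=0,1,\dots$, draw a fresh $v$ from Algorithm 1 and set
> $$W_{t+1}=W_t-\frac{\langle v,u_t\rangle}{\|J(W_t)^\top v\|^2}\,J(W_t)^\top v.$$

**Key Ideas.** We first analyze the sampler against the reference matrix
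$$M=\int_{\beta_0^2}^\infty\tau^{-3/2}G_\tau\,d\tau.$$
The bumps are continuous, so their kernels at different scales sum to $O(M)$ without a factor for the number of scales. A bump of scale $\beta$ rarely covers two examples farther apart than $4\sqrt{\log n}/\beta$. This is where the factor $\sqrt{\log n}$ arises.

It remains to compare $M$ with $K$. The Taylor coefficients of $M$ behave like $k^{-3/2}$. Those of $K/\mu$ behave like $k^{-3/2}\cos^2(b\sqrt k-k\pi/2)$, so a termwise comparison fails. We repair it with a power series whose coefficients oscillate in phase with those of $K$, but whose values on $[-1,1]$ are negligible.

## 4 Convergence Analysis

**Theorem 4.1 (The upper bounds of Theorem 1.1).** *Let $b>0$ and put*
$$\gamma=\sqrt{\log n}+\frac{\log^{3/2}n}{b+b^2},\qquad N=Cn\gamma.$$
*For all distinct unit inputs, $K\succ0$, and the output $v$ of Algorithm 1 satisfies*
$$\mathbb E\,\frac{\langle v,u\rangle^2}{v^\top Kv}\ \ge\ \frac{\Phi(u)}N\qquad\text{for all }u\in\mathbb R^n.\tag{4}$$
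*At infinite width, Algorithm 2 therefore has $\mathbb E\,\Phi(u_t)\le(1-1/N)^t\Phi(u_0)$. Moreover, $\mathsf{Ep}(n,b,B)=O(\gamma)$ for $2\le B\le n$.*

The proof uses three lemmas, which are proved in Appendices A and B. For $j\ge0$ and $l<i$, let $F,F'$ be as in step 3 of Algorithm 1. Define
$$\alpha_{ijl}=\Pr[F\cap F'=\emptyset,\ \min F=l]+\Pr[F\cap F'=\emptyset,\ \min F'=l],$$
and put $\alpha_{il}=\frac1n+\sum_{j=0}^L\alpha_{ijl}$.

**Each example has few partners.**

**Lemma 4.2.** *For every $i$, $\ \sum_{j\ge0}\sum_{l<i}\alpha_{ijl}\le C$.*

**Pair differences control the reference norm.**

**Lemma 4.3.** *For all $z,u\in\mathbb R^n$ we have $\langle z,u\rangle^2\le C\,(z^\top Mz)\,Q(u)$, where*
$$Q(u)=\beta_0\|u\|^2+\sqrt{\log n}\sum_{l<i}\alpha_{il}\frac{(u_i-u_l)^2}{\delta_{il}}.$$
*The constants here and in Lemma 4.2 do not depend on $\beta_0$.*

**The shifted kernel dominates the reference matrix.**

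**Lemma 4.4.** *We have $\mu M\preceq CK$. In particular, $\lambda_{\min}(K)\ge c\mu/(\beta_0+\sqrt{\log n}/\delta)$.*

*Proof of Theorem 4.1.* One trial of the sampler returns $e_i$ with probability $\frac1{n(L+3)}$. It returns $\pm(e_i-e_l)$ with probability at least $\frac{\alpha_{il}}{2n(L+3)}$. By Lemma 4.2, a trial succeeds with probability at most $C/(L+3)$. The two output probabilities are therefore at least $c/n$ and $c\alpha_{il}/n$. Using (3) and $\beta_0/(1+b)=O(\gamma)$, we get
$$\mathbb E\,\frac{\langle v,u\rangle^2}{v^\top Kv}\ge\frac{c\,Q(u)}{n\mu\gamma}.$$
Lemmas 4.3 and 4.4 with $z=K^{-1}u$ give $\Phi(u)^2\le C\mu^{-1}\Phi(u)Q(u)$. This proves (4).

A step along $v$ lowers $\Phi$ by exactly $\langle v,u\rangle^2/v^\top Kv$, which gives the rate. For larger $B$, draw $\lfloor B/2\rfloor$ vectors and take one Gauss–Newton step on the union of their supports. That step minimizes $\Phi$ over all $g$ supported there, so it does at least as well as the separate steps. ∎

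## 5 Running Time Analysis

**Theorem 5.1 (The running time part of Theorem 1.1).** *Let $|y_i|\le1$ and $\rho,\epsilon\in(0,\frac12]$. Suppose that*
$$b=\sqrt{0.48\log m},\qquad m\ge Cn^{10}\delta^{-8}\rho^{-6}.$$
*With probability $1-\rho$, Algorithm 2 reaches $\|u_T\|\le\epsilon\|u_0\|$ after $T=O\big(n\sqrt{\log n}\,\log\frac n{\delta\rho\epsilon}\big)$ steps, in total time*
$$O\Big(mnd+m^{0.76}nd\log\frac n{\delta\rho\epsilon}\Big).$$

We have not optimized the width. For $\rho=1/n$, the condition is already weaker than that of [DHS+22, Theorem G.2].

In this setting $\mu=m^{-0.24}$ and $N=O(n\sqrt{\log n})$. By Lemma 4.4,
$$\lambda:=\lambda_{\min}(K)\ge\frac{c\mu\delta}{b\sqrt{\log n}}.\tag{5}$$
The next lemma is proved in Appendix C.

**Lemma 5.2.** *Under the hypotheses of Theorem 5.1, the following hold together with probability $1-3\rho/4$:*

- *Every set $S_i=\{r:\langle w_r(0),x_i\rangle\ge b-1/b\}$ has size $O(m\mu/b)$.*
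- *For all $r$ and $t$, $\ \|w_r(t)-w_r(0)\|\le1/b$.*
- *For all $t$, $\ \Phi(u_t)\le\frac4\rho\big(1-\frac1{4N}\big)^t\Phi(u_0)$.*

*Proof of Theorem 5.1.* We have $\lambda I\preceq K\preceq npI$, and (5) gives $p/\lambda=O(\sqrt{\log n}/\delta)$. The third item of the lemma now gives the bound on $T$.

Compute the sets $S_i$, the sum $\sum_ra_r$ and $\delta$ once, in time $O(mnd)$. Only neurons in $S_i$ ever fire on $x_i$. A step therefore costs $O(m^{0.76}d/b)$, apart from sampling.

A trial of the sampler costs $O(nd)$ and succeeds with probability at least $2/(L+3)$. By Markov's inequality, all sampling takes time $O(Tnd\log(n/\delta)/\rho)$ with probability $1-\rho/4$. This is dominated by the cost of the steps. Since $\sqrt{\log n}=O(b)$, the time bound follows. ∎

## 6 Lower Bounds

**Theorem 6.1 (The lower bounds of Theorem 1.1).** *Let $n$ be a large power of two and let $0<\delta\le\frac12$. In each case below there are data and a residual $u_0\in\{\pm1\}^n$ on which every sequence of batch-$B$ steps needs the stated number of epochs to halve either $\sqrt\Phi$ or $\|u\|$.*

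| Case | Shift | Batch size | Separation | Epochs |
|---|---|---|---|---|
| (a) | $b\ge0$ | $B\le n$ | $\Omega(n^{-2}/(1+b))$ | $\Omega\big(\sqrt{\log n/\log 2B}\big)$ |
| (b) | $b\ge0$ | $B=1$ | $\delta$ | $\Omega\big(1/((1+b)\delta)\big)$ |
| (c) | $0\le b\le1$ | $B\le n/4$ | $\delta$ | $\Omega\big(1/(b+\delta)\big)$ |

As in [DHS+22], the separation here is a lower bound on both $\|x_i-x_l\|$ and $\|x_i+x_l\|$. No two inputs are parallel, so $K\succ0$ also when $b=0$ [DZPS19, Theorem 3.1].

**Lemma 6.2.** *Suppose $Kz=\lambda' z$ for some $z\in\{\pm1\}^n$. Suppose also that $A\langle z,g\rangle^2\le B\,g^\top Kg$ whenever $g$ has at most $B$ nonzero entries. Then halving from $u_0=z$ takes at least $A/(4\lambda')$ epochs.*

By Cauchy–Schwarz, the second hypothesis holds if every $B\times B$ principal submatrix of $K$ is at least $AI$.

*Proof.* A step lowers $\Phi$ by $2\langle g,u\rangle-g^\top Kg\ge g^\top Kg$. Hence $\sum_tg_t^\top Kg_t\le\Phi(z)=n/\lambda'$. By Cauchy–Schwarz,
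$$\frac{\langle z,u_T\rangle}n=1-\frac{\lambda'}n\sum_{t<T}\langle z,g_t\rangle\ge1-\sqrt{\frac{\lambda' TB}{An}}.$$
The left side is at most $\|u_T\|/\|u_0\|$. It is also at most $\sqrt{\Phi(u_T)/\Phi(u_0)}$. ∎

**Bounded batches.** We bound eigenvalues through Gaussian mixtures, a classical method for distance matrices (see [Bal92]). The same $\sqrt{\log n}$ threshold appears in learning Gaussian mixtures [RV17].

*Proof of (a).* Let $D=4\log_2n$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^D$ with $n$ words and distance at least $D/8$. For $a\in\mathcal C$, put
$$x_a=\big(\sqrt{1-\varepsilon^2},\ \varepsilon(-1)^a/\sqrt D\big).$$
Choose $\varepsilon$ so that $\eta:=\varepsilon\mu/(\pi p)$ equals $n^{-2}$. Then $\varepsilon=\Theta(\eta/(1+b))$.

Let $\varrho_{aa'}=|a+a'|/D$, where $|\cdot|$ is the Hamming weight. The distance from $x_a$ to $x_{a'}$ is $2\varepsilon\sqrt{\varrho_{aa'}}$, so (1) gives $K_{aa'}/p=e^{-\eta\sqrt{\varrho_{aa'}}}+O(\eta^2)$. Put $\Gamma_t=(e^{-t\varrho_{aa'}})\succeq0$. The subordination formula gives, in operator norm,
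$$\frac K{p\eta}=\frac1{2\sqrt\pi}\int_0^\infty t^{-3/2}e^{-\eta^2/(4t)}\,\Gamma_t\,dt+O(1/n).\tag{6}$$
For $t\ge8\log2B$, the $B\times B$ principal submatrices of $\Gamma_t$ are at least $I/2$ by Gershgorin's theorem. We may therefore take $A=cp\eta/\sqrt{\log2B}$.

For $\xi\in\mathbb F_2^D$, the vector $z_a=(-1)^{\xi\cdot a}$ is an eigenvector of $K$ and of every $\Gamma_t$. Its eigenvalue for $\Gamma_t$ is
$$\lambda_t(\xi)=\sum_{a\in\mathcal C}(-1)^{\xi\cdot a}e^{-t|a|/D}=n\Pr[\xi+X\in\mathcal C^\perp],$$
where $X$ has independent bits of mean $(1-e^{-t/D})/2\le t/D$.

Let $w=\lceil D/100\rceil$ and $t_1=4^{-100}D$. At most $n^{1/3}$ words have weight below $w$. So all but an $n^{-2/3}$ fraction of the $\xi$ are at distance at least $w$ from $\mathcal C^\perp$. For these $\xi$,
$$\lambda_t(\xi)\le n\binom Dw(t/D)^w\le(t/t_1)^w,\qquad\text{so}\qquad\int_0^{t_1}t^{-3/2}\lambda_t(\xi)\,dt\le\frac2{\sqrt{t_1}}.$$
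The average of $\lambda_t(\xi)\ge0$ over all $\xi$ is $1$. By Markov's inequality, the integral over $[t_1,\infty)$ is at most $4/\sqrt{t_1}$ for at least half of the $\xi$. Some $\xi$ satisfies both bounds, and then (6) gives $\lambda'\le Cp\eta/\sqrt{\log n}$. Apply Lemma 6.2. ∎

**Single examples.**

*Proof of (b).* Place $n/2$ pairs of points at distance $\delta$ in mutually orthogonal planes. Since $\kappa(0)=0$, the matrix $K$ is block diagonal. Let $z$ have opposite signs within each pair. Then $\lambda'\le C\mu\delta$ by (3), and $A=p$. ∎

**Small shifts.**

*Proof of (c).* Let $h=n/2$, and let $v_1,\dots,v_h$ be unit vectors with pairwise inner products $-1/(h-1)$. Take
$$x_i^\pm=(\pm\sqrt{1-\delta^2}\,v_i,\ \delta e_i),\qquad\text{so that}\qquad K=\begin{pmatrix}K_1&K_2\\K_2&K_1\end{pmatrix}.$$
The diagonal entries of $K_1-K_2$ equal $p-\kappa(2\delta^2-1)$. They lie in $[p,p+\delta/2]$, because $\psi(2\delta^2-1)$ is at most its value $\arcsin(\delta)/\pi$ at $b=0$.

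The off-diagonal entries equal $-s(\psi(s)+\psi(-s))$, where $s=(1-\delta^2)/(h-1)$. By (2), the sum $\psi(s)+\psi(-s)$ increases on $[0,1]$ from $2p^2$ to $p$. Thus $z=(\mathbf 1,-\mathbf 1)$ has eigenvalue
$$\lambda'\le p+\delta/2-2p^2(1-\delta^2)\le b+\delta.$$

Now let $g=(g^+,g^-)$ have at most $B\le h/2$ nonzero entries, and put $g'=g^+-g^-$. Since $K_1+K_2\succeq0$, Gershgorin's theorem gives
$$g^\top Kg\ge\tfrac12g'^\top(K_1-K_2)g'\ge\tfrac p4\|g'\|^2\ge\tfrac p{4B}\langle z,g\rangle^2.$$
So we may take $A=p/4\ge1/30$. ∎

## 7 Conclusion

For the network of [DHS+22], the $n\times n$ Gauss–Newton system can be replaced by scalar steps on pairs. The price is exactly $\Theta(\sqrt{\log n})$ epochs per halving. Both the second example and the shift are necessary.

For constant shifts, our bounds differ by a factor $\log n$. We also do not know the optimal rate when momentum is allowed, or the least width at which the pair method keeps its rate.

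# Appendix

**Roadmap.** Appendix A proves Lemmas 4.2 and 4.3. Appendix B proves Lemma 4.4, and Appendix C proves Lemma 5.2.

## A The Multiscale Decomposition

### A.1 Auxiliary neurons

Let $\nu$ be the $\sigma$-finite measure $e^{-h}dh\otimes\mathcal N(0,I_d)$ on pairs $\omega=(h,\xi)\in\mathbb R\times\mathbb R^d$. Put
$$H_\beta(\omega,l)=h+\beta\langle\xi,x_l\rangle-\beta^2/2.$$
We say that $\omega$ *fires* on $l$ at scale $\beta$ if $H_\beta(\omega,l)\ge0$.

Fix $i$, and change variables to $E=H_\beta(\omega,i)$ and $\zeta=\xi-\beta x_i$. Then $\nu$ becomes $e^{-E}dE\otimes\mathcal N(0,I_d)$, and
$$H_\beta(\omega,l)=E+Y,\qquad Y=\beta\langle\zeta,x_l-x_i\rangle-\beta^2\delta_{il}^2/2.$$
So the restriction of $\nu$ to the neurons that fire on $i$ is a probability measure. Under it, the set of earlier examples on which the neuron fires has the law of $F_i(\beta)$. Also,
$$\int H_\beta(\omega,i)_+\,d\nu=1.\tag{7}$$
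With $\sigma=\beta\delta_{il}$, we have $Y\sim\mathcal N(-\sigma^2/2,\sigma^2)$. Hence, for $l<i$,
$$\Pr[l\in F_i(\beta)]=\mathbb E\min\{1,e^Y\}\le\mathbb Ee^{Y/2}=e^{-\sigma^2/8},\tag{8}$$
$$\Pr[l\notin F_i(\beta)]\le\mathbb E|Y|\le\sigma+\sigma^2/2.\tag{9}$$

### A.2 Proof of Lemma 4.2

The case $i=1$ is trivial. Otherwise let $r=\min_{l<i}\delta_{il}$ and $P(\beta)=\Pr[F_i(\beta)\ne\emptyset]$. The expression that defines $F_i(\beta)$ is concave in $\beta$ and nonnegative at $0$, so $P$ is nonincreasing. For $\beta=\beta_j$ this gives
$$\sum_l\alpha_{ijl}=P(\beta)+P(2\beta)-2\Pr[F\cap F'\ne\emptyset]\le2\big(P(\beta)-\Pr[F\cap F'\ne\emptyset]\big).$$

If $\beta r\le1$, apply (9) to the nearest earlier example. The right side is then at most $C\beta r$, and these terms sum to $O(1)$.

Suppose $\beta r>1$. Let $(E,\zeta)$ and $(E',\zeta')$ generate $F$ and $F'$. Put
$$\zeta^\pm=(\zeta\pm\zeta')/\sqrt2,\qquad E^+=2\min\{E,E'\}\sim\mathrm{Exp}(1).$$
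Use $(E^+,\zeta^+)$ to generate a copy of $F_i(8\beta)$. If this copy is nonempty, let $l$ be its least element and let $\Delta=x_l-x_i$. Then
$$\langle\zeta^+,\Delta\rangle\ge4\beta\|\Delta\|^2-\frac{\min\{E,E'\}}{4\beta}.$$
The vector $\zeta^-$ is independent of $(E,E',\zeta^+)$. So $|\langle\zeta^-,\Delta\rangle|\le2\beta\|\Delta\|^2$, except with probability $2e^{-2\beta^2r^2}$. When this bound holds,
$$\min\{\langle\zeta,\Delta\rangle,\langle\zeta',\Delta\rangle\}\ge\beta\|\Delta\|^2-\frac{\min\{E,E'\}}{2\beta},$$
which implies $l\in F\cap F'$. Therefore
$$\sum_l\alpha_{ijl}\le2\big(P(\beta_j)-P(\beta_{j+3})\big)+4e^{-2\beta_j^2r^2}.$$
Summed over $j$, the first terms telescope to at most $6$. The second terms sum to $O(1)$. ∎

### A.3 Proof of Lemma 4.3

**Step 1: the kernels of the bumps.** Let $k_\beta(i,l)=\int H_\beta(\omega,i)_+H_\beta(\omega,l)_+\,d\nu$. The function $\chi(a)=a_+e^{-a/2}$ has Fourier transform $(\frac12+\mathbf iy)^{-2}$. By Plancherel's theorem,
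$$k_\beta(i,l)=\mathbb E\Big[e^{Y/2}\!\int\chi(a)\chi(a+Y)\,da\Big]=\frac1{2\pi}\int_{\mathbb R}\frac{\mathbb Ee^{(1/2+\mathbf iy)Y}}{(1/4+y^2)^2}\,dy.$$
The last expectation is $e^{-(1/4+y^2)\sigma^2/2}$. Substituting $t=\frac14+y^2$ gives
$$k_\beta(i,l)=\int\varrho_1(t)\,e^{-t\beta^2\delta_{il}^2/2}\,dt,\qquad\varrho_1(t)=\frac{\mathbf 1[t>1/4]}{2\pi t^2\sqrt{t-1/4}}.$$
The same formula gives $k_{2\beta}$ if $\varrho_1$ is replaced by $\varrho_2(t)=\varrho_1(t/4)/4$.

We claim that $(\varrho_1*\varrho_2)(t)\le Ct^{-5/2}\mathbf 1[t\ge1]$. For $t\le4$, this follows from $\int_0^x(y(x-y))^{-1/2}dy=\pi$. For $t\ge4$, one of the two arguments is at least $t/2$. The density there is $O(t^{-5/2})$, and the other density is integrable.

Let $\Pi_j$ be the matrix with entries $k_{\beta_j}(i,l)\,k_{\beta_{j+1}}(i,l)$. By the claim, $\Pi_j\preceq C\beta_j^3\int_{\beta_j^2}^\infty\tau^{-5/2}G_\tau\,d\tau$. Since $\sum_{j:\beta_j^2\le\tau}\beta_j^2\le2\tau$, we obtain
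$$\sum_{j\ge0}\beta_j^{-1}\Pi_j\preceq CM.\tag{10}$$

**Step 2: telescoping.** Let $\ell_j(\omega)$ be the first example on which $\omega$ fires at scale $\beta_j$, or $1$ if there is none. Define
$$u^{(j)}_i=\int H_{\beta_j}(\omega,i)_+\,u_{\ell_j(\omega)}\,d\nu.$$
By (7) and (8), $u^{(j)}\to u$ as $j\to\infty$. Put
$$Z_j(\omega,\omega')=\sum_iz_i\,H_{\beta_j}(\omega,i)_+\,H_{\beta_{j+1}}(\omega',i)_+.$$
Integrating against $\nu\otimes\nu$ gives $\iint Z_j^2=z^\top\Pi_jz$. By (7),
$$\langle z,u^{(0)}\rangle=\iint Z_0\,u_{\ell_0(\omega)},\qquad\langle z,u^{(j+1)}-u^{(j)}\rangle=\iint Z_j\,\big(u_{\ell_{j+1}(\omega')}-u_{\ell_j(\omega)}\big).$$

The function $Z_j$ vanishes unless $\omega$ and $\omega'$ fire on a common example. Partition this set according to the first common example $i$. By Section A.1, the part belonging to $i$ is the event $F\cap F'=\emptyset$ in a probability space. On it, $\ell_j(\omega)=\min(F\cup\{i\})$ and $\ell_{j+1}(\omega')=\min(F'\cup\{i\})$.

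Let $Q_j=\sum_{l<i}\alpha_{ijl}(u_i-u_l)^2$. Apply Cauchy–Schwarz, and on each part add and subtract $u_i$. This gives
$$\langle z,u^{(0)}\rangle^2\le2(z^\top\Pi_0z)(\|u\|^2+Q_0),\qquad\langle z,u^{(j+1)}-u^{(j)}\rangle^2\le2(z^\top\Pi_jz)\,Q_j.$$
Cauchy–Schwarz over $j$, together with (10), now gives
$$\langle z,u\rangle^2\le C\,(z^\top Mz)\Big(\beta_0\|u\|^2+\sum_{j\ge0}\beta_jQ_j\Big).$$

**Step 3: the length of a pair.** Fix $l<i$ and put $\sigma_j=\beta_j\delta_{il}$. If $\sigma_j<4\sqrt{\log n}$, then $j\le L$. Otherwise, (8) gives $\alpha_{ijl}\le\frac2ne^{-\sigma_j^2/16}$. The $\sigma_j$ form a geometric sequence, so
$$\sum_{j\ge0}\sigma_j\alpha_{ijl}\le4\sqrt{\log n}\sum_{j\le L}\alpha_{ijl}+\frac Cn\le C\sqrt{\log n}\,\alpha_{il}.$$
Multiply by $(u_i-u_l)^2/\delta_{il}$ and sum over all pairs. This shows that $\sum_j\beta_jQ_j\le CQ(u)$. ∎

## B Proof of Lemma 4.4

The constants in this appendix do not depend on $C_1$. We use $q\ge1$, $k_1\ge4b^2+32$ and $b\sqrt{k_1}\ge8q$. Define
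$$\vartheta(k)=\int_0^b\sqrt{k-\tfrac32-\tfrac{x^2}4}\,dx,\qquad\Lambda(k)=k^{-3/2}e^{-k_0/k},$$
$$\Sigma(s)=\sum_{k>k_1}\Lambda(k)\,e^{2\mathbf i\vartheta(k)}(-s)^k.$$

**Step 1: the coefficients of $\kappa$.** We show that for all integers $k>k_1$,
$$\Lambda(k)\big(1+2(-1)^k\cos2\vartheta(k)\big)\le Cc_k/\mu.\tag{11}$$
The Hermite function $U(x)=h_{k-2}(x)e^{-x^2/4}$ solves $U''+V^2U=0$, where $V(x)=\sqrt{k-3/2-x^2/4}$. Hence $Z=U+\mathbf iU'/V$ satisfies
$$Z'=-\mathbf iVZ-\mathbf i(V'/V)\operatorname{Im}Z.$$
By Gronwall's inequality,
$$|e^{\mathbf i\vartheta(k)}Z(b)-Z(0)|\le\Big(\frac{V(0)}{V(b)}-1\Big)|Z(0)|\le\frac{|Z(0)|}{10}.$$
The number $Z(0)$ is real for even $k$ and imaginary for odd $k$. The identities $h_{2j}(0)^2=4^{-j}\binom{2j}j$ and $h_j'=\sqrt j\,h_{j-1}$ give $|Z(0)|^2\ge c/\sqrt k$.

The bracket in (11) equals $4\cos^2(\vartheta(k)-k\pi/2)-1$, which is at most $3$. If it is not positive, then (11) is trivial. If it is positive, then $|U(b)|\ge(\frac12-\frac1{10})|Z(0)|$. In that case $c_k=\frac{\mu\,U(b)^2}{2\pi(k-1)}\ge c\mu k^{-3/2}$, and (11) follows.

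**Step 2: the series $\Sigma$ is negligible.** We show that on $(-1,1)$,
$$|\Sigma(s)|\le\frac{Ce^{-q}}{\sqrt{k_1}},\qquad\sqrt{1-s^2}\,|\Sigma'(s)|\le Ce^{-q}.\tag{12}$$
We may assume $s\ne0$. Extend the summand to complex $k=\sigma+\mathbf it$ in the wedge $|t|\le\sigma-k_1$. We read $(-s)^k$ as $|s|^k$ when $s<0$, and as $|s|^ke^{\mathbf i\pi k}$ when $s>0$. In the wedge:

- $|\Lambda(k)|\le\sigma^{-3/2}e^{-k_0/(2\sigma)}$, because $|t|\le\sigma$.
- $|e^{2\mathbf i\vartheta(k)}|\le e^{|t|}$, because $|\vartheta'|\le\frac12$ and $\vartheta$ is real on the real axis.
- $|e^{2\mathbf i\vartheta(k)}|\le e^{-bt/(2\sqrt\sigma)}$ for $t\ge0$, because $\operatorname{Im}\sqrt w\ge\operatorname{Im}w/(2\sqrt{|w|})$ in the upper half-plane.

Consider the two boundary rays of the wedge and the vertical segments through half-integers. On these, $|e^{2\pi\mathbf ik}-1|^{-1}\le C\min\{1,e^{2\pi t}\}$. So the summand divided by $e^{2\pi\mathbf ik}-1$ has modulus at most
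$$C\sigma^{-3/2}|s|^\sigma\exp\Big(-\frac{k_0}{2\sigma}-\frac{b|t|}{2\sqrt\sigma}\Big).$$
For $t<0$, this uses $\pi-1\ge b/(2\sqrt\sigma)$. The integrals over the vertical segments tend to zero. By the residue theorem, $\Sigma(s)$ is the integral of this quotient along the two rays.

On the rays, $|t|=\sigma-k_1$. If $\sigma\le2k_1$, then $k_0/(2\sigma)\ge q$. If $\sigma\ge2k_1$, then
$$\frac{b|t|}{2\sqrt\sigma}\ge\frac{b\sqrt\sigma}4\ge2q\sqrt{\sigma/k_1}.$$
In both cases the exponential factor is at most $Ce^{-q-\sqrt{\sigma/k_1}}$. Integrating gives the first bound in (12).

For $\Sigma'$, the summand gains a factor $k/s$, and $|k|\,|s|^{\sigma-1}\sqrt{1-s^2}\le C\sqrt\sigma$. The second bound follows because $\int_{k_1}^\infty\sigma^{-1}e^{-\sqrt{\sigma/k_1}}\,d\sigma\le C$.

**Step 3: comparison up to an error.** The matrix $M$ comes from the power series with coefficients
$$M_k=\int_{2k_0}^\infty\tau^{-3/2}e^{-\tau}\frac{\tau^k}{k!}\,d\tau.$$
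For $k>k_0$, we have $M_k\le\Gamma(k-\frac12)/k!\le C'\Lambda(k)$ with $C'$ absolute. The Chernoff bound for Poisson variables gives $\sum_{k\le k_0}M_k\le2e^{-k_0/4}/\beta_0$. Put
$$\Xi(s)=\sum_{k\le k_0}M_ks^k-2C'\operatorname{Re}\Sigma(s).$$
By (11), the series $C\kappa(s)/\mu+\Xi(s)-\sum_kM_ks^k$ has nonnegative coefficients. Write $\Xi$ also for the matrix $(\Xi(\langle x_i,x_l\rangle))_{il}$. Then
$$M\preceq CK/\mu+\Xi.\tag{13}$$

Let $\varepsilon=C\sqrt q\,e^{-q}$, and recall that $\beta_0=\sqrt{8qk_1}$. By (12) and the Poisson bound, $|\Xi(s)|\le\varepsilon/\beta_0$, and the function $\theta\mapsto\Xi(\cos\theta)$ is $(\varepsilon/2)$-Lipschitz. Both facts extend to the endpoints by continuity. The triangle inequality for angles then gives
$$|\Xi_{il}|\le\varepsilon/\beta_0,\qquad|\Xi_{il}-\Xi_{i'l}|\le\varepsilon\,\delta_{ii'}.\tag{14}$$

**Step 4: absorbing the error.** Let $\mathcal V$ consist of the vectors $\sqrt{\beta_0}\,e_i$ and $(e_i-e_l)/\sqrt{\delta_{il}}$. By (14) and the inequality $\min\{x,y\}\le\sqrt{xy}$, we have $|v^\top\Xi v'|\le2\varepsilon$ for all $v,v'\in\mathcal V$. Lemmas 4.2 and 4.3 give
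$$|\langle z,u\rangle|\le Cn\sqrt{z^\top Mz}\ \max_{v\in\mathcal V}|\langle v,u\rangle|.$$
Apply this first with $u=\Xi v'$ for each $v'\in\mathcal V$, and then with $u=\Xi z$. The result is
$$|z^\top\Xi z|\le Cn^2\varepsilon\,z^\top Mz.$$
For large $C_1$ we have $Cn^2\varepsilon\le\frac12$, and (13) gives $\mu M\preceq CK$.

Finally, Gershgorin's theorem gives $G_\tau\succeq I/2$ for $\tau\ge2\log(2n)/\delta^2$. Integrating over these $\tau$ gives the bound on $\lambda_{\min}(K)$. ∎

## C Proof of Lemma 5.2

Put $\eta=1/(11\sqrt N)$ and $R=\eta\lambda/(9n\mu)$. Since $\lambda\le p\le\mu/b$, we have $R\le1/b$. We will use
$$R\lambda\sqrt m\ge C_2\,b\sqrt{nN}\,\rho^{-3/2},\tag{15}$$
where $C_2$ is a large constant. By (5), this holds once $m^{0.26}\ge Cn^{5/2}\delta^{-2}\rho^{-3/2}\log^3m$. That inequality follows from the assumption on $m$.

**Initialization.** We have $\mathbb E\|u_0\|^2\le n(b^2+2)$. So $\|u_0\|\le Cb\sqrt{n/\rho}$ with probability $1-\rho/8$.

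The Gaussian density is at most $e\mu/\sqrt{2\pi}$ on $[b-1/b,\infty)$. By Bernstein's inequality, for fixed $i$ and $l$ each of the following fails with probability at most $2e^{-cR^2\mu m}$:

- $|S_i|\le3m\mu/b$.
- At most $4R\mu m$ neurons satisfy $|\langle w_r(0),x_i\rangle-b|\le R$.
- $|(J(W_0)J(W_0)^\top-K)_{il}|\le R\mu$.

By (15) and $\lambda^2\le\mu$, we have $R^2\mu m\ge C_2^2n/\rho^3$. All these events, including the bound on $u_0$, therefore hold with probability $1-\rho/4$. Fix such an initialization.

Let $\mathcal B$ be the convex set of weights with $\max_r\|w_r-w_r(0)\|\le R$. Inside $\mathcal B$, only the neurons in the second item can change their activation on $x_i$. Hence
$$\|J(W')J(W)^\top-K\|\le9nR\mu=\eta\lambda\qquad\text{for all }W,W'\in\mathcal B.\tag{16}$$

**One step.** Let $\tau$ be the first time $t$ with $W_t\notin\mathcal B$. For $t<\tau$, put
$$\Phi_t=\Phi(u_t),\qquad\xi_t=\frac{\langle v,u_t\rangle}{\sqrt{v^\top Kv}}.$$
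For $t\ge\tau$, set both to zero. Note that $\xi_t^2\le\Phi_t$.

Suppose $t+1<\tau$. Write $J_t=J(W_t)$, and let $\bar J$ be the average of $J$ over the segment from $W_t$ to $W_{t+1}$. Then
$$u_{t+1}=u_t-\frac{\langle v,u_t\rangle}{v^\top J_tJ_t^\top v}\,\bar JJ_t^\top v.$$
Replacing both matrix products by $K$ gives a vector whose $\Phi$-value is $\Phi_t-\xi_t^2$. By (16), that vector is within $\frac{2\eta}{1-\eta}|\xi_t|\le3\eta|\xi_t|$ of $u_{t+1}$ in the norm $\sqrt\Phi$. Therefore
$$\Phi_{t+1}\le\Phi_t-\xi_t^2+6\eta|\xi_t|\sqrt{\Phi_t}+9\eta^2\xi_t^2\le\Phi_t-\tfrac12\xi_t^2+27\eta^2\Phi_t.$$
The resulting inequality is trivial when $t+1\ge\tau$.

Let $\mathbb E_t$ denote expectation given the past. By (4), $\mathbb E_t\xi_t^2\ge\Phi_t/N$. Since $27\eta^2\le1/(4N)$,
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\tfrac14\mathbb E_t\xi_t^2\le\big(1-\tfrac1{4N}\big)\Phi_t.\tag{17}$$

**The weights stay in $\mathcal B$.** By (17), the concavity of the square root, and $\mathbb E_t\xi_t^2\ge\Phi_t/N$,
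$$\mathbb E_t\sqrt{\Phi_{t+1}}\le\sqrt{\Phi_t}-\frac{\mathbb E_t|\xi_t|}{8\sqrt N}.$$
Summing over $t$ gives $\mathbb E\sum_t|\xi_t|\le8\sqrt{N/\lambda}\,\|u_0\|$. Since $\|v\|_1\le2$ and $v^\top Kv\ge\lambda$, step $t<\tau$ moves each neuron by at most $3|\xi_t|/\sqrt{\lambda m}$. By Markov's inequality and (15),
$$\Pr[\tau<\infty]\le\frac{24\sqrt N\,\|u_0\|}{R\lambda\sqrt m}\le\frac\rho4.$$

Finally, (17) shows that $(1-\frac1{4N})^{-t}\Phi_t$ is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $4\Phi_0/\rho$ with probability at most $\rho/4$. The three failure probabilities add up to $3\rho/4$. ∎
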